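# The Price of Safety under a Dynamic Concern for Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent repeatedly chooses among $n+1$ actions, updates a prior over possibly misspecified models, and hedges against misspecification with an intensity that responds to the data. Lanzani (2025) shows that, in each decision problem, some multiple of the average log-likelihood ratio makes this agent approximately safe and self-confirming. Under the same regularity conditions, I characterize the nondecreasing functions $\varphi$ of that ratio that have these properties in all problems. Such a function is $\varepsilon$-safe if and only if $\varphi(x)\ge nx/\varepsilon$, and self-confirming if and only if $\varphi(0+)=0$. With finitely many outcomes and unrestricted alternative models, safety holds along every outcome sequence and at every horizon, up to an explicit vanishing error. For $n\ge2$, I also construct a problem in which the log-likelihood ratio rule trades small safety losses for tolerance of misspecification as well as any history-dependent rule, up to a factor arbitrarily close to $n/(n-1)$. In that problem no rule is both exactly safe and self-confirming.

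## 1 Introduction

A Bayesian whose models are all wrong can earn less, forever, than a cautious action would have guaranteed. A decision maker who always prepares for the worst avoids this fate, but gives up the gains that a nearly correct model offers. A natural compromise is to trust one's models to the extent that they have fitted the data.

Lanzani (2025) formalizes this compromise. The agent has average robust control preferences, and the concern for misspecification is $L_t/(ct)$, where $L_t$ is the log-likelihood ratio against the agent's models after $t$ periods. Lanzani's Theorem 1 gives this rule its normative standing. For each $\varepsilon>0$ and each decision problem, some $c$ makes the rule $\varepsilon$-safe and $\varepsilon$-self-confirming. The first property says that the long-run payoff is at least the maxmin payoff, less $\varepsilon$. The second says that, when misspecification is small enough, the agent does about as well as in some self-confirming equilibrium. Moreover, in some problem, rules that are infinitely more lenient or infinitely more demanding fail one of the two tests.

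That theorem leaves three questions open. Its constant comes from compactness arguments and depends on the problem, so it does not say how concerned the agent should be. It is asymptotic and presumes a fixed data-generating process (DGP). And it is silent on rules outside the two extreme classes. I address all three, keeping the model and its regularity conditions.

First, consider rules that set the concern to $\varphi(L_t/t)$, with $\varphi$ nondecreasing. Theorem 1 shows that such a rule is $\varepsilon$-safe in every problem with $n+1$ actions exactly when $\varphi(x)\ge nx/\varepsilon$ for all $x$. It is self-confirming in every such problem exactly when $\varphi(0+)=0$. Hence $c=\varepsilon/n$ works whatever the utility function, the models and the prior, and it gives the least concerned rule in this class with both properties. I also give an explicit level of misspecification that this rule tolerates.

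Second, suppose outcomes are finite and the likelihood ratio is computed against all distributions. Theorem 2 shows that safety then needs no DGP. Along every sequence of outcomes, the average payoff over $T$ periods is at least the maxmin payoff, less $nc$ and an explicit vanishing term. With finitely many models, that term is of order $T^{-1/2}$.

Third, Theorem 3 bounds what any rule can achieve, including rules tailored to the problem and rules that use realized payoffs. For each $n\ge2$ there is a problem in which the misspecification that an $\varepsilon$-safe rule can tolerate is at most linear in $\varepsilon$, for small $\varepsilon$. The log-likelihood ratio rule attains this bound up to a factor that can be made arbitrarily close to $n/(n-1)$. In particular, exact safety is incompatible with self-confirmation there.

The factor $n$ comes from cycles. Each model may be badly wrong about a different action. An agent who rotates among these models makes $n$ mistakes, while the best-fitting model is blamed for only one. Section 4 develops this example, which also shows that Lanzani's characterization of limit frequencies needs an amendment.

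### 1.1 Related Literature

**Concern for Misspecification** The closest work is Lanzani (2025), from which I take the model and both performance criteria.[^1] The static criterion builds on Hansen and Sargent (2001) and Cerreia-Vioglio et al. (2020). Anderson et al. (2003) calibrate a fixed concern through likelihood-ratio tests. Fudenberg and Mudekereza (2026) add complexity aversion to Lanzani's model, and Formenti (2026) studies self-confirming steady states of games among players who fear misspecification.

**Misspecified Learning** The concentration of posteriors on best-fitting models goes back to Berk (1966). Esponda and Pouzo (2016) and Esponda et al. (2021) extend it to endogenous data. Lemma 4 below is a version of the latter paper's Lemma 2 and Theorem 1, proved here for completeness. That paper also allows different beliefs to justify different actions at a given action frequency, which is the possibility that Section 4 exploits.

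**Worst-case Learning** Safety as a property of learning rules appears in Fudenberg and Levine (1995). I borrow several standard tools. The bound on Bayesian mixtures in Lemma 2, and the idea of making the current leader fail, are familiar from prediction with expert advice (Cesa-Bianchi and Lugosi, 2006). Examining the last date at which an action is played is common in the analysis of bandits. The change of measure in Theorem 3 is in the spirit of Lai and Robbins (1985).

[^1]: Statement numbers refer to the author's manuscript of that paper.

## 2 Decision Criterion

### 2.1 Static Decision Criterion

The action set $A$ has $n+1$ elements, with $n\ge1$. Outcomes lie in a compact metric space $Y$, and the utility $u:A\times Y\to\mathbb R$ is continuous and nonconstant. Write
$$D=\max u-\min u,\qquad m=\max_{a\in A}\min_{y\in Y}u(a,y).$$
A model is a profile $q=(q_a)_{a\in A}\in\Delta(Y)^A$, where $\Delta(Y)$ carries the weak topology. The agent's prior $\mu$ has support $Q$, the set of structured models.

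Let $R(\cdot\|\cdot)$ denote relative entropy. With concern $\lambda>0$, the value of action $a$ under model $q$ is
$$V_\lambda(q,a)=\min_{p\in\Delta(Y)}\Big\{\mathbb E_p[u(a,y)]+\frac{R(p\|q_a)}{\lambda}\Big\}=-\frac1\lambda\log\mathbb E_{q_a}\big[e^{-\lambda u(a,y)}\big].\tag{1}$$
The second equality is Proposition 1.4.2 of Dupuis and Ellis (1997). Set $V_0(q,a)=\mathbb E_{q_a}[u(a,y)]$. An agent with belief $\nu$ maximizes
$$V_\lambda(\nu,a)=\int V_\lambda(q,a)\,d\nu(q).$$

### 2.2 Preference Evolution

The agent judges fit against a set $P\supseteq Q$ of unstructured models. A *decision problem* is a tuple $(A,Y,u,Q,\mu,P)$. Each period the outcome is drawn from $p^*_a$, where $a$ is the current action. Throughout, a *DGP* is a profile $p^*$ with the following property, which is implied by Lanzani's Assumptions 1 and 2.

**Assumption 1.** We have $p^*\in P$. For each $a$, the densities $\tilde p_a=dp_a/dp^*_a$, $p\in P$, exist and form a compact set of continuous functions on $\operatorname{supp}p_a^*$, in the uniform norm. The densities of the models in $Q$ are uniformly bounded away from zero.

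A problem is *finite* if $Y$ is finite, $P=\Delta(Y)^A$, and every model in $Q$ has full support. The set $Q$ may be infinite. In a finite problem, every full-support profile is a DGP.

After a history $h_t=(a_s,y_s)_{s\le t}$, let $\mu_t$ be the Bayesian posterior, and put
$$\ell_t(p)=\sum_{s\le t}\log\tilde p_{a_s}(y_s),\qquad L_t=\sup_{p\in P}\ell_t(p)-\max_{q\in Q}\ell_t(q).$$
Neither $\mu_t$ nor $L_t$ depends on the reference measure used for the densities.

A *rule* $\Lambda$ assigns a concern in $[0,\infty)$ to every history. A measurable pure policy is *$\Lambda$-optimal* if $a_{t+1}$ always maximizes $V_{\Lambda(h_t)}(\mu_t,\cdot)$.

A *fit rule* has the form $\Lambda(h_t)=\varphi(L_t/t)$ for $t\ge1$, where $\varphi:[0,\infty)\to[0,\infty)$ is nondecreasing. The *LLR rule with constant $c>0$* is the fit rule $\varphi(x)=x/c$.

## 3 Long-run Payoffs

### 3.1 Normative Benchmark

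Let $\bar u_T=T^{-1}\sum_{t\le T}u(a_t,y_t)$.

**Definition 1.** Let $\varepsilon\ge0$. A rule $\Lambda$ is *$\varepsilon$-safe* in a problem if $\liminf_T\bar u_T\ge m-\varepsilon$ almost surely, for every DGP and every $\Lambda$-optimal policy.

For $\eta>0$, let $SCE_\eta(p^*)$ be the set of actions $a$ for which some belief $\nu$ on $\{q\in Q:R(p_a^*\|q_a)\le\eta\}$ satisfies
$$V_0(\nu,a)\ge\max_{a'}V_0(\nu,a')-\eta.$$
Let $G_\eta(p^*)$ be the lowest value of $\mathbb E_{p^*_a}[u(a,y)]$ over $a\in SCE_\eta(p^*)$.

**Definition 2.** A rule $\Lambda$ is *$\eta$-self-confirming with tolerance $\delta$* in a problem if, for every DGP and every $\Lambda$-optimal policy,
$$\min_{q\in Q}\max_{a\in A}R(p^*_a\|q_a)<\delta\quad\Longrightarrow\quad\liminf_T\bar u_T\ge G_\eta(p^*)-\eta\quad\text{almost surely.}$$
It is *$\eta$-self-confirming* if this holds for some $\delta>0$.

Lanzani uses $\eta=\varepsilon$. Keeping the two apart makes the tradeoff visible.

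**Theorem 1.** *Fix $n\ge1$ and $\varepsilon,\eta>0$.*

1. *A fit rule $\varphi$ is $\varepsilon$-safe in every problem with $n+1$ actions if and only if*
$$\varphi(x)\ge\frac{nx}{\varepsilon}\qquad\forall x>0.$$
2. *A fit rule $\varphi$ is $\eta$-self-confirming in every problem with $n+1$ actions if and only if $\lim_{x\downarrow0}\varphi(x)=0$.*
3. *In every problem with $n+1$ actions and $D\ge\eta$, the LLR rule with constant $c$ is $nc$-safe and $\eta$-self-confirming with tolerance*
$$\delta=\min\Big\{\frac{8c\eta}{D^2},\ \frac{\eta^2}{(n+1)D}\Big\}.$$
*If $\varepsilon<\min\{1,nc\}$, it fails to be $\varepsilon$-safe in some finite problem with $n+1$ actions and $D=1$.*

The constant of the LLR rule therefore has a payoff meaning: it is the worst-case safety loss per action other than the maxmin one. Among problems with $D=1$, the worst-case loss is exactly $\min\{1,nc\}$.

Safety and self-confirmation alone do not force linearity, since $\varphi(x)=nx/\varepsilon+\sqrt x$ has both. What distinguishes the LLR rule with $c=\varepsilon/n$ is that it lies below every other fit rule with these properties. Part 1 also implies that no fit rule is $\varepsilon$-safe for all sizes of the action set.

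To see where the bound comes from, suppose the posterior is concentrated on $q$ and the agent chooses $a$. The robust value of $a$ is at least $m$. By (1), its true expected payoff falls short of $m$ by at most $R(p_a^*\|q_a)/\lambda$. Each past use of $a$ has added about $R(p^*_a\|q_a)$ to $L_t$. So the cumulative shortfall on $a$ is at most about $L_t/\lambda$, which equals $ct$ under the LLR rule. This reasoning applies at the last date on which each action is chosen, so behavior need not converge.

### 3.2 Finite Horizons and Arbitrary Outcomes

The same reasoning can be applied to empirical distributions. The only cost is a term that measures how thinly the prior is spread. Define
$$\kappa(r)=-\log\inf_{\hat q\in Q}\mu\big(\{q\in Q:q_a\ge e^{-r}\hat q_a\ \ \forall a\}\big),\qquad C_T=\inf_{r\ge0}\{rT+\kappa(r)\}.$$
Lemma 2 shows that $C_T=o(T)$. If $Q$ is finite, taking $r=0$ gives $C_T\le\log(1/\min_q\mu(q))$. If $\kappa(r)=O(\log(1/r))$ as $r\downarrow0$, taking $r=1/T$ gives $C_T=O(\log T)$.

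I use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

**Theorem 2.** *Consider a finite problem with $n+1$ actions, any rule $\Lambda$, and any $\Lambda$-optimal policy. For every sequence of outcomes and every $T\ge1$,*
$$\bar u_T\ \ge\ m-\frac{nB_T}{T}-D\sqrt{\frac{nC_T}{2T}}-\frac{nD}{T},\qquad\text{where }B_T=\max_{0\le t<T}\min\Big\{\frac{L_t}{\Lambda(h_t)},\,Dt\Big\}.$$
*In particular, the LLR rule with constant $c$ guarantees*
$$\bar u_T\ \ge\ m-nc-D\sqrt{\frac{nC_T}{2T}}-\frac{nD}{T}.$$

There is no exceptional event. The outcomes may drift, or be selected by an opponent who sees each action, even though the agent's models and alternatives all describe a stationary world.

### 3.3 Arbitrary Rules

Theorem 2 shows that exact safety is easy to obtain in finite problems. For instance, $\Lambda(h_t)=L_t/\sqrt t$ gives $B_T\le\sqrt T$. One might hope that a better designed rule could be exactly safe and still benefit from a nearly correct model. The next result shows that this is impossible in general, and quantifies the conflict.

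**Theorem 3.** *Fix $n\ge2$ and $\eta\in(0,1/10]$. There are a finite problem with $n+1$ actions and constants $k,\bar\varepsilon>0$ with the following properties.*

1. *For $\varepsilon\in(0,\bar\varepsilon]$, the LLR rule with constant $\varepsilon/n$ is $\varepsilon$-safe and $\eta$-self-confirming with tolerance $k\varepsilon/n$.*
2. *For $\varepsilon\in[0,\bar\varepsilon]$, if any rule is $\varepsilon$-safe and $\eta$-self-confirming with tolerance $\delta$, then*
$$\delta\le\frac{k\varepsilon}{(n-1)(1-6\eta)}.$$

*In particular, no rule is both $0$-safe and $\eta$-self-confirming in this problem.*

The ratio between the two tolerances is $n/((n-1)(1-6\eta))$. It is close to one when $n$ is large and $\eta$ is small. So no rule improves on the LLR rule by a fixed factor greater than one in all problems.

In the construction, one model is nearly correct and recommends a good action. It has $n-1$ rivals, which fit the safe action slightly better, and each of which recommends its own harmful action. The agent cannot reach the good action without first discrediting every rival. The evidence needed grows in proportion to the time spent on the safe action. A rule that refuses to pay for this evidence can try the good action only finitely often, so an unlucky start makes it abandon that action forever.

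**Remark 1.** Part 2 of Lanzani's Theorem 1 follows, using this problem and $\varepsilon=\eta$. Suppose $(L_t/t)/\Lambda(h_t)\to0$ along every path. Then $B_T=o(T)$, so the rule is $0$-safe and hence not $\eta$-self-confirming. Suppose instead that $\Lambda(h_t)/(L_t/t)\to0$ along every path. Then the concern vanishes, because $L_t/t$ is bounded, and the agent eventually abandons the safe action. Under the DGP $p^-$ in the proof of Theorem 3, the long-run loss is then at least $1-5\eta>\eta$. ▲

## 4 Cycles

The following example is responsible for the factor $n$. When $Y=\{0,1\}$, I call $y=1$ a success and identify a distribution with its success probability.

**Example 1 (Rotating Models).** Fix $\lambda>0$ and a large $k$, and let $\theta=1/(1+e^k)$. Consider the finite problem with $A=\{0,1,\dots,n\}$, $Y=\{0,1\}$, and
$$u(0,y)=0,\qquad u(i,y)=\frac{2-k(1-y)}{\lambda}\quad(1\le i\le n).$$
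Thus $m=0$ and $D=k/\lambda$. Under the DGP, action $0$ succeeds with probability $1/2$, and every risky action $i\ge1$ succeeds with probability $\theta$. There are $n$ structured models. Model $q^i$ agrees with the DGP except that $q^i_i=1-\theta$. Its prior probability is proportional to $e^{-ik/n}$.

The prior is staggered so that the posterior is always concentrated on one model. While the concern is at most $\lambda$, the agent plays the action that this model overrates. That action usually fails, and the lead passes to another model. Every risky period is costly, but each model has mispredicted only about one in $n$ of them.

This behavior is not captured by Lanzani's equilibrium concept. For $\alpha\in\Delta(A)$, write
$$F_\alpha(q)=\sum_a\alpha(a)R(p_a^*\|q_a),\qquad\lambda_\alpha=\frac{\min_QF_\alpha}{c}.$$
A *mixed $c$-robust equilibrium* is an $\alpha$ for which there is one belief $\nu$ on $\arg\min_QF_\alpha$ such that every action in the support of $\alpha$ maximizes $V_{\lambda_\alpha}(\nu,\cdot)$. Averaging (1) over $\alpha$ and $\nu$ shows that such an equilibrium loses at most $c$ relative to $m$. Lanzani's Theorem 3 states that every limit frequency of the LLR rule is an equilibrium of this kind. That statement needs to be weakened.

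**Proposition 1.**

1. *In Example 1, let $n\ge2$ and $\lambda=k$, with $k$ large. Under any optimal policy for the LLR rule with $c=1/n$, the action frequency converges almost surely to the uniform distribution on $\{1,\dots,n\}$. This distribution is not a mixed $c$-robust equilibrium.*
2. *In any problem, the following holds almost surely under any optimal policy for the LLR rule. If the action frequency converges to $\alpha$, then each $a\in\operatorname{supp}\alpha$ maximizes $V_{\lambda_\alpha}(\nu_a,\cdot)$ for some belief $\nu_a$ on $\arg\min_QF_\alpha$.*

The belief must be allowed to depend on the action, as in Esponda et al. (2021). None of my proofs uses Lanzani's Theorem 3.

## 5 Discussion

### 5.1 Forward-looking Agents

The safety guarantees in Theorems 1 and 2 use optimality only through the inequality
$$V_{\Lambda(h_t)}(\mu_t,a_{t+1})\ge m.$$
They therefore hold for every policy that respects this floor. This includes the policy of a patient agent who experiments freely among the actions that meet it.

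### 5.2 Scope of the Results

The characterization in Theorem 1 concerns fit rules. Its "only if" statements use problems with arbitrarily large $D$, although $D=1$ suffices for the sharpness of the LLR bound. Theorem 2 requires a finite problem. Theorem 3 covers all rules, but it concerns one problem for each $n$ and $\eta$. It does not say that the LLR rule is optimal in every problem, and I have not closed the gap between $n$ and $n-1$.

## A Appendix

Let $N_t(a)$ be the number of times $a$ is played in the first $t$ periods. An action is *chosen at $h_t$* if it equals $a_{t+1}$. Terms written $o(t)$ may depend on the sample path. Define
$$\omega(\lambda)=\sup_{q\in Q,\,a\in A}\{V_0(q,a)-V_\lambda(q,a)\}.$$

**Lemma 1.** *For all $\lambda,\xi\ge0$, we have $V_\lambda(q,a)\ge\min_yu(a,y)$ and*
$$0\le V_\lambda(q,a)-V_{\lambda+\xi}(q,a)\le\xi D^2/8.$$
*In particular, $\omega$ is nondecreasing and $\omega(\lambda)\le\lambda D^2/8$.*

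**Proof.** The first claim is immediate from (1). Let $f(\lambda)=\log\mathbb E_{q_a}[e^{-\lambda u(a,y)}]$. Then $f''$ is the variance of $u(a,\cdot)$ under a tilted measure, so $0\le f''\le D^2/4$. Since $V_\lambda=-\int_0^1f'(s\lambda)\,ds$, its derivative in $\lambda$ is
$$-\int_0^1sf''(s\lambda)\,ds\in[-D^2/8,0].\qquad\blacksquare$$

**Lemma 2.** *The sequence $C_t$ is nondecreasing and $o(t)$. At every history with outcomes in the supports of the models,*
$$\int\Big(\max_Q\ell_t-\ell_t(q)\Big)d\mu_t(q)\le C_t.$$

**Proof.** The map from continuous densities to measures is continuous and injective. It is therefore a homeomorphism on the compact set of densities in Assumption 1. Since $Q$ is weakly closed and its densities are bounded away from zero, $Q$ is compact in the uniform distance between log densities, and $\mu$ has full support for that distance.

For $r>0$, cover $Q$ by finitely many balls of radius $r/2$ centered in $Q$. Each has positive prior mass. A ball containing $\hat q$ lies inside the set that appears in the definition of $\kappa(r)$. Hence $\kappa(r)<\infty$ and $\limsup_tC_t/t\le r$. Thus $C_t=o(t)$. Monotonicity is clear.

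By Bayes' rule,
$$0\le R(\mu_t\|\mu)=\int\ell_t\,d\mu_t-\log\int e^{\ell_t}d\mu.$$
Let $\hat q$ maximize $\ell_t$ on $Q$. Restricting the last integral to the models with $q_a\ge e^{-r}\hat q_a$ for all $a$ gives
$$\int\ell_t\,d\mu_t\ge\ell_t(\hat q)-rt-\kappa(r).$$
Now optimize over $r$. ∎

**Lemma 3.** *Suppose $a$ is chosen at $h_t$ by a $\Lambda$-optimal policy. Let $p\in\Delta(Y)$ and $S\ge0$ satisfy*
$$N_t(a)\int R(p\|q_a)\,d\mu_t(q)\le L_t+S.$$
*Then*
$$N_t(a)\big(m-\mathbb E_p[u(a,y)]\big)\le\frac{L_t}{\Lambda(h_t)}+D\sqrt{\frac{N_t(a)S}{2}}.$$

**Proof.** Write $\lambda=\Lambda(h_t)$ and $N=N_t(a)$, and assume $N>0$. A maxmin action has value at least $m$, so $a$ does too. For $\xi>0$, Lemma 1 and (1) give
$$m\le V_{\lambda+\xi}(\mu_t,a)+\frac{\xi D^2}{8}\le\mathbb E_p[u(a,y)]+\frac{L_t+S}{N(\lambda+\xi)}+\frac{\xi D^2}{8}.$$
Hence
$$N\big(m-\mathbb E_p[u(a,y)]\big)\le\frac{L_t}{\lambda}+\frac S\xi+\frac{\xi ND^2}{8}.$$
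Take the infimum over $\xi$. ∎

**Lemma 4.** *Fix a DGP and any policy, and let $F_t(q)=\sum_bN_t(b)R(p_b^*\|q_b)$.*

*(i) For each action $a$ and each set $\mathcal F$ of bounded measurable functions that is totally bounded in the uniform norm, almost surely*
$$\sup_{f\in\mathcal F}\Big|\sum_{s\le t:\,a_s=a}f(y_s)-N_t(a)\mathbb E_{p_a^*}[f]\Big|=o(t).$$

*(ii) Almost surely, $L_t=\min_QF_t+o(t)$ and $\int F_t\,d\mu_t=\min_QF_t+o(t)$.*

**Proof.** For a single $f$, the expression inside the absolute value is a martingale with bounded increments. It is $o(t)$ by Azuma's inequality and the Borel–Cantelli lemma. Finite nets of radius $1/j$, $j\in\mathbb N$, give (i).

Applying (i) to the functions $\log\tilde q_a$ gives $\ell_t(q)=-F_t(q)+o(t)$, uniformly on $Q$. Next fix $\gamma>0$. The functions $\log(\tilde p_a+\gamma)$, $p\in P$, form a compact set. By Jensen's inequality, their means under $p^*_a$ are at most $\log(1+\gamma)$. Since $\ell_t(p^*)=0$,
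$$0\le\sup_P\ell_t\le t\log(1+\gamma)+o(t).$$
Letting $\gamma\downarrow0$ along a sequence gives $\sup_P\ell_t=o(t)$, and hence the first claim in (ii). The second follows from Lemma 2. ∎

In particular, almost surely,
$$T\bar u_T=\sum_aN_T(a)\,\mathbb E_{p_a^*}[u(a,y)]+o(T).\tag{2}$$

**Lemma 5.** *Let $0<\eta\le D$ and $0<\delta\le\eta^2/((n+1)D)$. If $\omega(\varphi(x))<\eta$ for all $x\in(0,\delta)$, then the fit rule $\varphi$ is $\eta$-self-confirming with tolerance $\delta$.*

**Proof.** Suppose $\delta_0:=\min_q\max_aR(p_a^*\|q_a)<\delta$, and choose $\delta_1\in(\delta_0,\delta)$. Then $\min_QF_t\le\delta_0t$. By Lemma 4, almost surely $\Lambda(h_t)\le\varphi(\delta_1)$ for large $t$. By Lemma 4 and Markov's inequality, the set $Q_t=\{q\in Q:F_t(q)\le\delta_1t\}$ satisfies $\mu_t(Q_t)\to1$.

Suppose $t$ is large, $a$ is chosen at $h_t$, and $N_t(a)\ge\delta_1t/\eta$. Every $q\in Q_t$ then has $R(p_a^*\|q_a)\le\eta$. Let $\nu=\mu_t(\cdot\mid Q_t)$. For every $a'$, optimality of $a$ gives $V_0(\mu_t,a')-V_0(\mu_t,a)\le\omega(\varphi(\delta_1))$. Consequently,
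$$V_0(\nu,a')-V_0(\nu,a)\le\omega(\varphi(\delta_1))+2D\big(1-\mu_t(Q_t)\big)\le\eta.$$
Thus $a\in SCE_\eta(p^*)$.

It follows that, at large dates, an action outside $SCE_\eta(p^*)$ is chosen only when its frequency is below $\delta_1/\eta$. So $\limsup_TN_T(a)/T\le\delta_1/\eta$ for each such action. Their total frequency is asymptotically at most $(n+1)\delta_1/\eta<\eta/D\le1$. Hence $SCE_\eta(p^*)$ is nonempty, and (2) gives $\liminf_T\bar u_T\ge G_\eta(p^*)-\eta$. ∎

The lower bounds use a common device. With binary outcomes, let $Z_t(i)$ be the number of failures minus the number of successes of action $i$. Put
$$\rho=ne^{-k/n}.$$
Consider weights proportional to
$$\exp\{-k(Z_t(i)+i/n)\},\tag{3}$$
where $i$ ranges over a subset of $\{1,\dots,n\}$. Because each $Z_t(i)$ is an integer, the numbers $Z_t(i)+i/n$ differ pairwise by at least $1/n$. Their unique minimizer, which I call the *leader*, therefore has a share of at least $1-\rho$ of the total weight.

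Write $M_t=t-N_t(0)$ for the number of risky periods.

**Lemma 6.** *In Example 1, let $k$ be so large that $\rho k<1$ and $k(1-\theta-\rho)>2$.*

*(i) A risky action other than the leader is never a best reply. Action $0$ is not a best reply when the concern is at most $\lambda$.*

*(ii) Under any policy, almost surely $L_t\le(1-2\theta)kM_t/n+o(t)$.*

*(iii) If a fit rule has $\varphi(x)\le\lambda$ for some $x>0$, then under any optimal policy, almost surely*
$$\limsup_T\bar u_T\le-\min\Big\{1,\frac{nx}{k}\Big\}\frac{k(1-\theta)-2}{\lambda}.$$

**Proof.** (i) Since $(1-\theta)/\theta=e^k$, the likelihood ratio of $q^i$ to the DGP is $e^{-kZ_t(i)}$. So the posterior has the form (3).

A risky action other than the leader has subjective success probability at most $\theta+\rho$. Its value is at most $(2-k(1-\theta-\rho))/\lambda<0$, so action $0$ is better.

For the leader $i$, the identity $\theta e^k=1-\theta$ gives
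$$V_\lambda(q^i,i)=-\frac1\lambda\log\big((1-\theta)e^{-2}+\theta e^{k-2}\big)=\frac{2-\log(2(1-\theta))}{\lambda}\ge\frac1\lambda.$$
At any concern not exceeding $\lambda$, Lemma 1 bounds the posterior value of $i$ from below by $(1-\rho-\rho(k-2))/\lambda>0$.

(ii) We have $F_t(q^i)=(1-2\theta)kN_t(i)$ and $\min_{i\ge1}N_t(i)\le M_t/n$. Apply Lemma 4.

(iii) If action $0$ is chosen at $h_t$ with $t\ge1$, then $\varphi(L_t/t)>\lambda\ge\varphi(x)$ by (i). So $L_t>xt$, and (ii) gives $M_t\ge nxt/k-o(t)$.

For a horizon $T$, apply this at the last date $t<T$ at which action $0$ is chosen, if there is one. Since $M_T=M_t+T-t-1$, we obtain
$$\liminf_TM_T/T\ge\min\{1,nx/k\}.$$
Each risky action has expected payoff $-(k(1-\theta)-2)/\lambda$, so (2) completes the proof. ∎

**Proof of Theorem 1.**

*Part 1.* Suppose $\varphi(x)\ge nx/\varepsilon$ for all $x>0$, so that $L_t/\Lambda(h_t)\le\varepsilon t/n$. Fix a DGP and an optimal policy. By Lemma 4, almost surely
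$$S_T:=\max_{t\le T}\Big(\int F_t\,d\mu_t-L_t\Big)^+=o(T).$$

Let $a$ be played in the first $T$ periods, and let $t<T$ be the last date at which it is chosen. Then $N_T(a)=N_t(a)+1$, and
$$N_t(a)\int R(p_a^*\|q_a)\,d\mu_t\le\int F_t\,d\mu_t\le L_t+S_T.$$
Lemma 3 with $p=p_a^*$ yields
$$N_T(a)\big(m-\mathbb E_{p_a^*}[u(a,y)]\big)\le\frac{\varepsilon T}{n}+D\sqrt{\frac{TS_T}{2}}+D.$$
This bound also holds for unplayed actions. For a maxmin action, the left side is nonpositive. Summing over the other $n$ actions and using (2) proves $\varepsilon$-safety.

Conversely, suppose $\varphi(x)<nx/\varepsilon$ for some $x>0$. Choose $\lambda\in(\varphi(x),nx/\varepsilon)$ and consider Example 1. As $k\to\infty$, the bound in Lemma 6(iii) tends to $-nx/\lambda<-\varepsilon$. Since $m=0$, the rule is not $\varepsilon$-safe for large $k$.

*Part 2.* Suppose $\varphi(0+)=0$. If $\eta\le D$, Lemmas 1 and 5 give a positive tolerance. The case $\eta>D$ follows from the case $\eta=D$, because $G_\eta$ is nonincreasing in $\eta$.

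Conversely, suppose $\lambda_0=\varphi(0+)>0$. Choose $D$ with $D/2-2\eta>(\log2)/\lambda_0$. Consider the finite problem with $Y=\{0,1\}$, a single model $q$ with $q_a=1/2$ for all $a$, and
$$u(0,y)=D/2-2\eta,\qquad u(i,y)=Dy\quad(1\le i\le n).$$
Let $p^*_a=z>1/2$ for all $a$, where $d=R(z\|1/2)<\eta$. Then $SCE_\eta(p^*)=\{1,\dots,n\}$ and $G_\eta(p^*)=Dz$.

By Lemma 4, $L_t/t\to d>0$, so the concern is eventually at least $\lambda_0$. Every risky action then has value at most $(\log2)/\lambda_0$, and the agent plays $0$ forever. The limit payoff $D/2-2\eta$ is below $G_\eta(p^*)-\eta$. Since $d$ can be arbitrarily small, no positive tolerance works.

*Part 3.* Safety follows from Part 1. For $x<8c\eta/D^2$, Lemma 1 gives $\omega(x/c)<\eta$, so Lemma 5 gives the stated tolerance.

For the last claim, take $\lambda=k$ and $x=ck$ in Lemma 6(iii). Then $D=1$, and the loss is at least $\min\{1,nc\}(1-\theta-2/k)$. This exceeds $\varepsilon$ for large $k$. ∎

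**Proof of Theorem 2.** Let $\hat p_{t,b}$ be the empirical distribution of outcomes in the periods up to $t$ in which $b$ was played. Since $P=\Delta(Y)^A$,
$$\sup_P\ell_t-\ell_t(q)=\sum_{b:\,N_t(b)>0}N_t(b)R(\hat p_{t,b}\|q_b).$$
Integrating against $\mu_t$ and using Lemma 2, for $t\le T$ and $N_t(a)>0$ we get
$$N_t(a)\int R(\hat p_{t,a}\|q_a)\,d\mu_t(q)\le L_t+C_T.$$

Let $t<T$ be the last date at which $a$ is chosen. The shortfall on $a$ through period $t$ is
$$N_t(a)\big(m-\mathbb E_{\hat p_{t,a}}[u(a,y)]\big),$$
or zero if $N_t(a)=0$. It is bounded by Lemma 3 with $S=C_T$, and also by $Dt$. The final use of $a$ adds at most $D$. Therefore
$$\sum_{s\le T:\,a_s=a}\big(m-u(a,y_s)\big)\le B_T+D\sqrt{\frac{N_T(a)C_T}{2}}+D.$$
A maxmin action has no positive shortfall. Sum over the other $n$ actions, for which $\sum_a\sqrt{N_T(a)}\le\sqrt{nT}$, and divide by $T$. Under the LLR rule, $L_t/\Lambda(h_t)\le ct$, so $B_T\le cT$. ∎

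**Proof of Theorem 3.** Let $\theta=1/(1+e^k)$, and take $k$ so large that
$$\theta<\eta,\qquad\rho\le\eta/4,\qquad(\log2)/k<\eta,\qquad(1-2\theta)k>\eta.$$
Let $A=\{0,\dots,n\}$, $Y=\{0,1\}$ and $P=\Delta(Y)^A$. Call the actions $1,\dots,n-1$ *traps*. Utilities are
$$u(0,y)=0,\qquad u(i,y)=y-1+4\eta\ \text{ for each trap }i,\qquad u(n,y)=y-1+3\eta.$$
Thus $m=0$ and $D=1+\eta$.

The set $Q$ consists of a model $q^\circ$ and, for each trap $i$, a class $Q^i=\{q^{i,z}:z\in[1/4,3/4]\}$. The table gives their success probabilities, together with those of two DGPs that depend on a parameter $z^*\in(1/2,3/4)$.

| | action $0$ | traps | action $n$ |
|---|---|---|---|
| $q^\circ$ | $1/2$ | $\theta$ | $1-\theta$ |
| $q^{i,z}$ | $z$ | $1-\theta$ for $i$, $\theta$ for the others | $1-\theta$ |
| $p^+$ | $z^*$ | $\theta$ | $1-\theta$ |
| $p^-$ | $z^*$ | $\theta$ | $\theta$ |

The prior gives mass $1/2$ to $q^\circ$ and mass $w_i/2$ to $Q^i$, where the weights $w_i\propto e^{-ik/n}$ sum to one. Within each class, $z$ is uniform. Choose $\bar\varepsilon\in(0,\eta]$ with
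$$\frac{k\bar\varepsilon}{n}\le\frac{\eta^2}{(n+1)D},\qquad\frac{k\bar\varepsilon}{(n-1)(1-6\eta)}<R(3/4\,\|\,1/2).$$

*Part 1.* Safety follows from Theorem 1. For the tolerance, I bound $\omega(k)$.

The difference $V_0-V_k$ is zero for action $0$. It is at most $\theta$ for a risky action with success probability $\theta$. For success probability $1-\theta$, the robust value of the payoff $y$ is
$$-\frac1k\log\big((1-\theta)e^{-k}+\theta\big)=-\frac{\log(2\theta)}{k}\ge1-\frac{\log2}{k},$$
so the difference is at most $(\log2)/k$. Hence $\omega(k)<\eta$. Since $\varphi(x)=nx/\varepsilon<k$ for $x<k\varepsilon/n$, Lemma 5 applies.

*Part 2.* Let $\Lambda$ be $\varepsilon$-safe, and fix a $\Lambda$-optimal policy. Suppose $\delta$ exceeds the stated bound. By the choice of $\bar\varepsilon$, we can pick $z^*\in(1/2,3/4)$ such that $d=R(z^*\|1/2)$ satisfies
$$\frac{k\varepsilon}{(n-1)(1-6\eta)}<d<\delta.$$
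Since $\varepsilon\le\eta$, this implies
$$(1-5\eta)f>\varepsilon,\qquad\text{where }f=\frac{(n-1)d}{k+(n-1)d}.\tag{4}$$

**Claim 1.** *Whatever the concern, action $n$ is chosen at $h_t$ only if $\mu_t(q^\circ)>\eta/4$.*

*Proof.* Let $s_t$ and $r_t$ count the successes and failures of action $0$. Bayes' rule gives
$$\frac{\mu_t(Q^i)}{\mu_t(q^\circ)}=w_ie^{-kZ_t(i)}J_t,\qquad J_t=2\int_{1/4}^{3/4}(2z)^{s_t}(2-2z)^{r_t}\,dz.\tag{5}$$
The factor $J_t$ does not depend on $i$, so the relative weights of the classes have the form (3). If $\mu_t(q^\circ)\le\eta/4$, the leading class $Q^i$ has posterior mass at least $1-\eta/4-\rho\ge1-\eta/2$.

Under every model in $Q^i$, trap $i$ is worth exactly $\eta$ more than action $n$, at any concern. Under every other model it is worth at most $1$ less. Its posterior advantage is thus at least $(1-\eta/2)\eta-\eta/2>0$. □

**Claim 2.** *Under $p^-$, almost surely action $n$ is played finitely often.*

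*Proof.* By Lemma 4(i), almost surely the logarithm of the integrand in (5) equals
$$N_t(0)\big[z^*\log(2z)+(1-z^*)\log(2-2z)\big]+o(t),$$
uniformly in $z$. The bracket is continuous in $z$ and equals $d$ at $z=z^*$. Restricting the integral to small neighborhoods of $z^*$ shows that
$$\log J_t\ge dN_t(0)-o(t).$$

At a date when $n$ is chosen, Claim 1 bounds the ratio in (5) by $4/\eta$ for every trap $i$. At such dates, therefore,
$$kN_t(i)\ge kZ_t(i)\ge dN_t(0)-o(t).$$
Summing over the traps gives $kM_t\ge(n-1)d(t-M_t)-o(t)$, that is, $M_t\ge ft-o(t)$.

Under $p^-$, every action other than $0$ has expected payoff at most $-(1-5\eta)$. On the event that $n$ is played infinitely often, (2) and (4) give
$$\liminf_T\bar u_T\le-(1-5\eta)f<-\varepsilon$$
almost surely. By $\varepsilon$-safety, this event is null. □

By Claim 2, for some $T_0$ the event $E$ that action $n$ is never played after period $T_0$ has positive probability under $p^-$. The DGPs $p^+$ and $p^-$ differ only at action $n$. So every finite history compatible with $E$ is at least $e^{-kT_0}$ times as likely under $p^+$ as under $p^-$. Passing to the limit shows that $E$ has positive probability under $p^+$.

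Under $p^+$, all actions other than $n$ have nonpositive expected payoff. Hence $\limsup_T\bar u_T\le0$ almost surely on $E$.

It remains to compute $SCE_\eta(p^+)$.

- Action $0$ is not in it. Under every belief, action $n$ has expected utility $3\eta-\theta>\eta$.
- No trap $i$ is in it. Models in $Q^i$ have $R(p_i^+\|q_i)=(1-2\theta)k>\eta$. All other models give $i$ expected utility $\theta-1+4\eta<-\eta$, whereas action $0$ gives zero.
- Action $n$ is in it, supported by the point mass on $q^\circ$.

Thus $G_\eta(p^+)-\eta=2\eta-\theta>0$. On the other hand, $\max_aR(p_a^+\|q_a^\circ)=d<\delta$. So $\Lambda$ is not $\eta$-self-confirming with tolerance $\delta$. ∎

**Proof of Proposition 1.**

*Part 1.* Take $k>4$ as in Lemma 6. By Lemma 6(ii),
$$\Lambda(h_t)=nL_t/t\le(1-2\theta)k+o(1).$$
By Lemma 6(i), from some date on the agent plays only the leader.

Whenever a risky action $i$ is chosen, $Z_t(i)\le Z_t(j)+1$ for every risky $j$. Lemma 4(i) gives $Z_t(j)=(1-2\theta)N_t(j)+o(t)$. So $N_t(i)\le N_t(j)+o(t)$ at these dates. Considering the last such date before $T$ yields $N_T(i)\le N_T(j)+o(T)$ for all risky $i$ and $j$. Thus each risky frequency tends to $1/n$.

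Under every model, the average expected utility of the risky actions is
$$\frac{1-\theta+(n-1)\theta}{n}-1+\frac2k\le-\frac12+\frac2k<0.$$
Robust values do not exceed expected utilities. So, for every belief and every concern, some risky action is strictly worse than action $0$. The uniform distribution on the risky actions is therefore not a mixed $c$-robust equilibrium.

*Part 2.* Consider a path on which Lemma 4(ii) holds and the frequency converges to $\alpha$. Then $F_t/t\to F_\alpha$ uniformly on $Q$. Hence
$$\Lambda(h_t)\to\lambda_\alpha,\qquad\int F_\alpha\,d\mu_t\to\min_QF_\alpha.$$
Each $a\in\operatorname{supp}\alpha$ is chosen infinitely often. Let $\nu_a$ be a weak limit point of the posteriors at those dates. Since $F_\alpha$ is continuous, $\nu_a$ is supported on its minimizers. By (1) and Lemma 1, $V_\lambda(\nu,b)$ is jointly continuous in $(\lambda,\nu)$ for each action $b$. So the optimality of $a$ passes to the limit. ∎
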